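# A Series Test for the Convergence of Incremental Sampling-based Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

At its $n$th iteration, the iMDP algorithm of Huynh, Karaman and Frazzoli adds a random state to a Markov chain model of a controlled diffusion. It then applies a Bellman update, with holding time $\tau_n$ and $C_n$ sampled controls, to this state and its $K_n$ nearest neighbors. We ask exactly how much updating is needed.

We consider nondegenerate diffusions in dimension $d$, uniformly sampled states, regularly behaved parameters, and $C_n$ of order at least $\log n$. Suppose that the transitions are locally consistent, have boundedly many successors, and can be steered by the control in every direction, and that $\tau_n\ge n^{-\beta}$ with $\beta<1/(d+1)$. We prove that the computed values converge uniformly to the optimal cost, almost surely and from every initial guess, if and only if
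$$\sum_n\frac{K_n\tau_n}{n\log\min(C_n,n)}=\infty .$$
Thus one neighbor per iteration can suffice, and solving the Bellman minimization exactly can destroy convergence. We also show that, with the original parameters, accepting only updates that lower the stored cost prevents recovery from an underestimate. Started at a late iteration from a smooth guess that dominates the terminal cost, that variant approximates an optimal stopping problem instead.

## 1 Introduction

Continuous-time stochastic control problems are commonly solved by replacing the diffusion with a Markov chain that has nearly the same drift and covariance [2]. In motion planning, algorithms such as RRT* [3] grow a discrete model one random sample at a time, and repair the solution only near the new sample. The incremental Markov Decision Process (iMDP) algorithm of Huynh, Karaman and Frazzoli [1] joins these two ideas.

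The algorithm has three main parameters: the number $K_n$ of neighbors updated at iteration $n$, the holding time $\tau_n$, and the number $C_n$ of controls tried in each update. In [1], $K_n=\Theta(n^\theta)$ with $0<\theta\le1$, $\tau_n=\Theta((\log n/n)^\beta)$ with $0<\beta<\theta/(2d)$, and $C_n=\Theta(\log n)$. Theorems 7 and 8 there state uniform convergence, almost surely under exact minimization and in probability under control sampling. The proof lets part of the updates follow a round-robin schedule.

This leaves open how much updating the nearest-neighbor algorithm needs. For a fixed discounted MDP, it suffices to update each state infinitely often [4]. Here the model keeps growing and the discount per step tends to one, so the updates may fall behind.

The closest work on algorithms gives sufficient conditions. The iPolicy algorithm [5] treats deterministic feedback planning on a growing sample. Doubly-asynchronous value iteration [6] samples states and actions in a fixed MDP, and its bound contains the logarithm of the number of states. The importance of the order in which samples arrive was pointed out for RRT* in [7]. The closest probabilistic result is due to Devroye and Janson [8]: if each new vertex of a graph links to $k$ random earlier vertices, its distance to the root is of order $\log n/\log k$. Their model has no geometry, averaging or repeated updates. We know of no earlier necessary and sufficient condition for an algorithm of iMDP type.

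Our main contribution is the series test in the abstract, under the assumptions listed there (Theorem 4). It has a simple interpretation. A state is updated at rate about $K_n/n$, and each update advances the time horizon by $\tau_n$. But when stored values are too low, minimization favors controls whose successors have gone longest without an update. The best of $C_n$ controls finds values that are about $\log C_n$ times older than usual.

Two further results hold for all locally consistent transitions. Theorem 3 gives almost sure convergence with the parameters of [1], even when controls are sampled. Theorem 5 describes the effect of an acceptance test that appears in the pseudocode of [1] but not in its analysis. The proofs borrow backwards analysis from computational geometry [9], Stone's cone argument [10], and the independence of sequential ranks [11].

Sections 2–4 define the problem, the chains and the algorithm. Section 5 states the results, Section 6 gives examples, and Section 7 concludes. Proofs are in the Appendix.

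## 2 Problem Definition

**Dynamics and Cost.** Let $S\subset\mathbb R^d$ and $U\subset\mathbb R^{d_u}$ be compact sets, each the closure of its interior, with $\partial S$ smooth. The state obeys
$$dx=f(x,u)\,dt+F(x,u)\,dw \tag{1}$$
until it hits $\partial S$ at time $T$, where $w$ is a $d_w$-dimensional Brownian motion. With $\alpha=e^{-\lambda}\in(0,1)$, the optimal cost is
$$J^*(z)=\inf_u\ \mathbb E_z\Big[\int_0^T\alpha^tg(x,u)\,dt+\alpha^Th(x(T))\Big].$$
We assume that $f,F,g$ are continuous, and Hölder continuous in $x$ uniformly in $u$. We also assume that $FF^\top$ is positive definite and that $h$ is smooth.

**The Bellman Equation.** For $\phi\in C^2(S)$ and $v\in U$, put
$$\Gamma_\phi(z,v)=g+f\cdot\nabla\phi+\tfrac12\operatorname{tr}(FF^\top\nabla^2\phi)-\lambda\phi .$$
We use the following theorem of Safonov [12]. A uniformly elliptic Bellman equation on a smooth bounded domain has a solution that is $C^2$ up to the boundary, provided its coefficients and free terms are bounded in a Hölder norm, its discount rates are nonnegative, and its Dirichlet data are smooth. With the verification theorem [13], this gives
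$$J^*\in C^2(S),\qquad \min_{v\in U}\Gamma_{J^*}(z,v)=0,\qquad J^*=h\ \text{ on }\partial S. \tag{2}$$

**Relationship with Optimal Stopping.** Given a function $\psi$ on $S$, let $V_\psi$ be the optimal cost when the controller may also quit at a stopping time $\vartheta<T$ and pay $\alpha^\vartheta\psi(x(\vartheta))$. For continuous $\psi$, we have $V_\psi=J^*$ exactly when $\psi\ge J^*$.

## 3 Markov Chain Approximation

Let $z_1,z_2,\dots$ be independent uniform samples from $S$, and let $X_n=\{z_1,\dots,z_n\}$. Let $\partial S_n$ consist of the first $n$ of an independent sequence of uniform samples from $\partial S$. Put $S_n=X_n\cup\partial S_n$ and $\zeta_n=\max_{x\in S}\operatorname{dist}(x,X_n)$.

A *transition rule* gives a probability distribution $P_n(\cdot\mid z,v)$ on $S_{n-1}$. Like the procedure `ComputeTranProb` of [1], it is a measurable function of $n$, $z$, $v$ and the *unordered* set of states. We write $P_n^v\phi(z)=\sum_yP_n(y\mid z,v)\phi(y)$, and let $q=P_n(\partial S_{n-1}\mid z,v)$ be the probability of termination.

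The rule is *locally consistent* if, almost surely and uniformly in $z\in X_n$ and $v\in U$, its longest jump tends to zero and its jump $\Delta$ satisfies
$$\mathbb E_{P_n}\Delta=\tau_nf+o(\tau_n+q),\qquad \mathbb E_{P_n}\Delta\Delta^\top=\tau_nFF^\top+o(\tau_n+q). \tag{3}$$
The term $q$ relaxes the usual conditions next to the boundary. **All rules below are assumed locally consistent.**

Put $\kappa=1-\alpha^{\tau_n}(1-q)$. For $\tau_n\le1$ we have $\kappa\ge(1-\alpha)\tau_n+\alpha q$. Taylor's formula therefore gives, for each $\phi\in C^2(S)$,
$$\big|\tau_ng+\alpha^{\tau_n}P_n^v\phi-\phi-\tau_n\Gamma_\phi\big|\le\delta_n(\phi)\,\kappa,\qquad \delta_n(\phi)\to0\ \text{ almost surely}. \tag{4}$$

We call the rule *steerable* if there are constants $s$ and $c$ such that:

- **(R1)** Each $P_n(\cdot\mid z,v)$ charges at most $s$ states.
- **(R2)** For every $z$ and every ball $B$ of radius $r\ge\zeta_{n-1}$, a uniformly drawn control $v$ makes $P_n(\cdot\mid z,v)$ charge $X_{n-1}\cap B$ with probability at most $c(r/\tau_n)^d$.

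An example is the semi-Lagrangian scheme [14] with nearest-neighbor rounding. It gives equal probability to the $2d_w$ targets
$$z+\tau_nf(z,v)\pm\sqrt{d_w\tau_n}\,F_i(z,v),$$
where $F_i$ are the columns of $F$. Targets in $S$ are rounded to $X_{n-1}$, and the others to $\partial S_{n-1}$.

This rule is locally consistent whenever $(\log n/n)^{1/d}=o(\tau_n)$. Indeed, if $q=0$ the rounding error is $o(\tau_n)$, and otherwise $q\ge1/(2d_w)$. It is steerable if $F$ does not depend on $v$ and, for uniform $v$, the vector $f(z,v)$ has a density bounded uniformly in $z$. The scalar linear dynamics and the single integrators simulated in [1] are of this kind.

## 4 The iMDP Algorithm

### 4.1 Parameters

We write $C_n=\infty$ for exact minimization, and put
$$\Lambda_n=\log\min(C_n,n).$$
A sequence is *regular* if it is monotone and within constant factors of a finite product $n^{a_0}(\log n)^{a_1}(\log\log n)^{a_2}\cdots$. Throughout, we assume the following for large $n$:

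- $\tau_n$ decreases to zero, and $1\le K_n<n$.
- $C_n$ is nondecreasing and at least a positive constant times $\log n$.
- $\tau_n$, $K_n$ and $\Lambda_n$ are regular.

### 4.2 Algorithm Description

A run starts at an iteration $N$ from an initial guess $J_N$ on $X_N$. Boundary states always hold the value $h$. Iteration $n>N$ has three steps.

1. Draw $z_n$ and a boundary state.
2. Let $Z_n$ consist of $z_n$ and its $K_n$ nearest neighbors in $X_{n-1}$.
3. For each $z\in Z_n$, draw a fresh set $U_n(z)$ of $C_n$ independent uniform controls, or take $U_n(z)=U$ if $C_n=\infty$. Set
$$J_n(z)=\inf_{v\in U_n(z)}\big\{\tau_ng(z,v)+\alpha^{\tau_n}P_n^vJ_{n-1}(z)\big\}. \tag{5}$$

All other states keep their values.

This is the iteration of [1] with one pass per sample, and with uniform states as in the analysis there. Our transitions lead only to older states, so the new state needs no provisional value.

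Algorithm 2 of [1] stores a result only if it is below the current value. In the variant *with the acceptance test*, each old state $z\in Z_n$ accordingly receives the smaller of $J_{n-1}(z)$ and (5). This variant is considered only in Theorem 5.

### 4.3 Convergence and Freezing

Let $\|\cdot\|$ denote the supremum norm of a function over its domain. We say that the algorithm *converges* if, almost surely, $\|J_n-J^*\|\to0$ for every $N$ and every initial guess.

We say that it is *frozen* if, for every continuous $\psi$ and every $\epsilon>0$, the runs started from $J_N=\psi$ satisfy
$$\lim_{N\to\infty}\ \sup_{n>N}\ \mathbb P\big(J_n(z_n)>\psi(z_n)+\epsilon\big)=0 .$$
In a frozen algorithm, even newly sampled states do not rise above the initial guess, however long the run. Taking $\psi=J^*-1$ and $N$ large shows that such an algorithm fails to converge even in probability.

## 5 Analysis

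The first two lemmas measure how often nearest neighbors are updated. Put $\sigma(m,n)=\sum_{m<j\le n}K_j/j$.

**Lemma 1.** *There is $c_1>0$ such that, for $i\le m\le n$,*
$$\mathbb P\big(z_i\notin Z_j\text{ for all }m<j\le n\big)\le e^{-c_1\sigma(m,n)}.$$

The next lemma reverses time. Let $\mathcal G_n$ be the $\sigma$-field generated by the unordered set $X_n$, the later samples $z_{n+1},z_{n+2},\dots$, and all boundary samples.

**Lemma 2.** *There are $c_2,c_3>0$ with the following properties.*

*(i) Almost surely, $\mathbb P(y\in Z_n\mid\mathcal G_n)\le c_3K_n/n$ for all $y\in X_n$.*

*(ii) Let $E_n\in\mathcal G_n$ be the event that $\mathbb P(y\in Z_n\mid\mathcal G_n)\ge c_2K_n/n$ for all $y\in X_n$. If $K_n/\log n\to\infty$, then almost surely $E_n$ holds for all large $n$.*

The theorems below use the standing assumptions of Sections 2–4. Define
$$\mathcal T=\sum_n\frac{K_n\tau_n}{n\Lambda_n}. \tag{6}$$

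**Theorem 3.** *Consider any locally consistent rule.*

*(i) Suppose that $K_n/\log n\to\infty$ or that $\Lambda_n=\Theta(\log n)$. If $\mathcal T=\infty$, the algorithm converges.*

*(ii) If $\sum_nK_n\tau_n/n<\infty$, the algorithm is frozen.*

Part (i) covers the parameters of [1]. It gives almost sure convergence with sampled controls, and needs no round-robin updates.

The two series in Theorem 3 differ by the factor $\Lambda_n$. Our main result shows that, for steerable rules, this factor is necessary and the side condition in part (i) is not.

**Theorem 4.** *Let the rule be locally consistent and steerable. Suppose that $\tau_n\ge n^{-\beta}$ for large $n$, where $0<\beta<1/(d+1)$. Then the algorithm converges if $\mathcal T=\infty$, and is frozen if $\mathcal T<\infty$.*

Finally we turn to the acceptance test. Such a test is natural in RRT*, where a stored value is the cost of an actual path and hence an upper bound. A value computed in a coarse Markov chain need not be an upper bound.

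**Theorem 5.** *Consider the variant with the acceptance test and any locally consistent rule. Suppose that $\sum_n\tau_n/n<\infty$.*

*(i) The algorithm is frozen.*

*(ii) Suppose also that $K_n/\log n\to\infty$ and $\sum_nK_n\tau_n/n=\infty$. Let $\psi\in C^2(S)$, with $\psi\ge h$ on $\partial S$. Then, for every $\epsilon>0$, the runs started from $J_N=\psi$ satisfy*
$$\lim_{N\to\infty}\ \limsup_{n\to\infty}\ \mathbb P\big(|J_n(z_n)-V_\psi(z_n)|>\epsilon\big)=0 .$$

The parameters of [1] satisfy all these conditions. It is immediate that the test preserves underestimates at the initial $N$ states. The theorem shows that these states, although they become a vanishing fraction of the model, impose a stopping cost on the whole domain.

## 6 Examples

The table applies Theorem 4 to a steerable rule, without the acceptance test. Here $0<\theta<\beta<1/(d+1)$, and $K_n$ and $C_n$ are rounded up.

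| $K_n$ | $\tau_n$ | $C_n=\log n$ | Exact minimization |
|---|---|---|---|
| $1$ | $1/\log\log n$ | converges | converges |
| $1$ | $1/\log n$ | converges | frozen |
| $1$ | $1/\log^2n$ | frozen | frozen |
| $n^\beta$ | $n^{-\beta}$ | converges | converges |
| $n^\beta/\log n$ | $n^{-\beta}$ | converges | frozen |
| $n^\theta$ | $n^{-\beta}$ | frozen | frozen |

The first two rows show that two Bellman updates per sample can suffice. The second and fifth show that replacing sampled controls by exact minimization can destroy convergence. For polynomial holding times, $\tau_n^{-1}$ updates per iteration suffice, whereas [1] prescribes more than $\tau_n^{-2d}$.

## 7 Conclusions

Under the assumptions of Theorem 4, a single series in the three parameters of iMDP decides whether the algorithm recovers from every initial guess. The number of controls enters its denominator because minimization seeks out stale underestimates.

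The theorems concern convergence and do not give error rates. The negative results describe runs from a given guess, and do not say whether a particular start-up procedure produces an underestimate. For rules that are not steerable, such as those averaging over a growing number of states, the gap in Theorem 3 remains open.

# Appendix

## A Notations and Preliminaries

The letter $c$ denotes a positive constant that may change from line to line, and $\asymp$ denotes equality up to constant factors. Any product of powers of regular sequences tends to zero, tends to infinity, or is $\asymp1$.

Let $\nu$ be the uniform distribution on $S$. Since $\partial S$ is smooth, $\nu(B(x,r))\asymp r^d$ for $x\in S$ and $r\le\operatorname{diam}S$. Hence there is $c_0\in(0,1)$ with $\nu(B(x,r/2))\ge c_0\nu(B(x,r))$ for all $x\in S$ and $r>0$. Chernoff's bound for balls centered on a net, followed by the Borel–Cantelli lemma, gives almost surely
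$$\zeta_n=O\big((\log n/n)^{1/d}\big),\qquad \operatorname{diam}Z_n=O\big(((K_n+\log n)/n)^{1/d}\big). \tag{7}$$

Auxiliary functions defined by a recursion on $Z_n$ vanish at boundary states and keep their previous values outside $Z_n$. When $C_n=\infty$, the "first controls" of $U_n(z)$ mean auxiliary independent uniform draws.

We have $\mathcal G_n\subset\mathcal G_{n-1}$, and $z_n$, $Z_n$ and $P_n$ are $\mathcal G_{n-1}$-measurable. The controls drawn at iteration $n$ are independent of the states and of all earlier controls.

Let $w\ge0$ be a function computed before iteration $n$ that vanishes on the boundary, and let $\bar w$ be a constant. Suppose that $v$ is selected using only $z\in Z_n$ and the controls of iteration $n$. Then
$$\max_{y\in X_{n-1}}\mathbb E[w(y)\mid\mathcal G_{n-1}]\le\bar w\quad\Longrightarrow\quad\mathbb E[P_n^vw(z)\mid\mathcal G_{n-1}]\le\bar w. \tag{8}$$
This does not apply to the minimizer in (5), which depends on the stored values.

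## B Proof of Lemma 1

Condition on $z_i=x$. For $j>m$, let $R_j$ be the distance from $x$ to its $K_j$th nearest point in $X_{j-1}\setminus\{x\}$, with $R_j=\infty$ if there are too few points. Call $j$ a *trial* if $|z_j-x|<R_j$, and a *success* if $|z_j-x|<R_j/2$.

At a success, every point at least as close to $z_j$ as $x$ lies in the open ball $B(x,R_j)$. That ball contains fewer than $K_j$ points of $X_{j-1}\setminus\{x\}$. Hence $x\in Z_j$.

Let $Q$ be the number of trials in $(m,n]$, and let $A$ be the event that none is a success. Sequential ranks of independent, identically and continuously distributed variables are independent and uniform [11]. Thus trials occur independently with probabilities $K_j/(j-1)$, and
$$\mathbb E(1-c_0)^Q\le e^{-c_0\sigma(m,n)}.$$

Given the past, a trial is a success with probability at least $c_0$. Successive conditioning therefore gives $\mathbb E[\mathbf 1_A(1-c_0)^{-Q}]\le1$. By the Cauchy–Schwarz inequality, $\mathbb P(A)^2\le e^{-c_0\sigma(m,n)}$. ∎

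## C Proof of Lemma 2

Given $\mathcal G_n$, the last arrival $z_n$ is uniform on $X_n$. Thus $n\,\mathbb P(y\in Z_n\mid\mathcal G_n)$ is one plus the number of other points of $X_n$ that have $y$ among their $K_n$ nearest neighbors.

(i) Following [10], cover $\mathbb R^d$ by a fixed number of cones with apex $y$ and angular diameter less than $\pi/3$. If $z,z'\ne y$ lie in one cone and $|z'-y|\le|z-y|$, then $|z'-z|<|z-y|$. So each cone contributes at most $K_n$ points.

(ii) Given a sample $y$, choose $r$ with $\nu(B(y,2r))=K_n/(2n)$. By Chernoff's bound, except with probability $2e^{-cK_n}$, the ball $B(y,2r)$ contains fewer than $K_n$ other samples and $B(y,r)$ contains at least $c_0K_n/4$. Each of the latter has $y$ among its $K_n$ nearest neighbors. Since $\sum_nne^{-cK_n}<\infty$, the claim follows. ∎

## D Proof of Convergence in Theorems 3 and 4

Assume $\mathcal T=\infty$. By regularity, it suffices to treat three cases.

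- **Case I:** $\Lambda_n\asymp\log n$.
- **Case II:** $\Lambda_n=o(\log n)$ and $K_n/\log n\to\infty$.
- **Case III:** $\Lambda_n=o(\log n)$, $K_n=O(\log n)$, and (R2) holds.

Steps S1 and S2 reduce convergence to an estimate over a block of iterations, and settle Case I. Step S3 reduces the other cases to a linear recursion. Steps S4 and S5 bound that recursion.

### S1: The error after one update

Fix $\epsilon\in(0,1)$. Put $\Gamma=\Gamma_{J^*}$ and $u_n=(|J_n-J^*|-\epsilon)^+$.

By (2), uniform continuity and the assumption on $U$, there is $\pi\in(0,1)$ such that, for every $z$, a uniform control satisfies $\Gamma(z,v)\le(1-\alpha)\epsilon/2$ with probability at least $\pi$. Call an update *unlucky* if none of its controls satisfies this inequality.

Let $n$ be so large that $\delta_n(J^*)\le\epsilon/2$. By (4), the expression minimized in (5) differs from $J^*(z)+\tau_n\Gamma(z,v)$ by at most
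$$\alpha^{\tau_n}P_n^vu_{n-1}(z)+\epsilon(1-\kappa)+\epsilon\kappa/2 .$$
Since $\Gamma\ge0$ and $(1-\alpha)\tau_n\le\kappa$, we obtain, for $z\in Z_n$,
$$u_n(z)\le\alpha^{\tau_n}\sup_{v\in U_n(z)}P_n^vu_{n-1}(z)+\tau_n\|\Gamma\|\,\mathbf 1_{\rm unlucky}. \tag{9}$$

### S2: Reduction to one epoch

Fix $b$ with $c_1b\ge6$ and $c_2b\ge16$. Starting from a large $n_0$, let $n_{k+1}$ be the least integer with $\sigma(n_k,n_{k+1})\ge b\log n_k$. Write $m=n_k$ and $n=n_{k+1}$, and call $(m,n]$ an *epoch*.

We have $\sigma(m,n)\le b\log m+1$. Since $K_j\ge1$, this gives $\log n\asymp\log m$. Regularity then gives $\Lambda_n\asymp\Lambda_m$.

Set $a_m=1$ on $X_m$. For $m<j\le n$ and $z\in Z_j$, define
$$a_j(z)=\alpha^{\tau_j}\sup_{v\in U_j(z)}P_j^va_{j-1}(z)+\frac{\tau_j\|\Gamma\|}{\epsilon}\,\mathbf 1_{\rm unlucky}.$$
For large $k$, (9) gives $u_j\le\max(\epsilon,\|u_m\|)\,a_j$. We will prove that almost surely, for all large $k$,
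$$\max_{m\le j\le n}\|a_j\|\le e^4,\qquad \|a_n\|\le\exp\Big(-c\min\Big\{1,\frac{\tau_n\log n}{\Lambda_n}\Big\}\Big). \tag{10}$$

To see that this suffices, put $w_k=\tau_{n_k}\log n_k/\Lambda_{n_k}$. Since $\tau_j/\Lambda_j$ is nonincreasing, the epoch starting at $n_k$ contributes at most $(b+1)w_k$ to $\mathcal T$. Hence $\sum_k\min(1,w_k)=\infty$. By (10),
$$\|u_{n_{k+1}}\|\le e^{-c\min(1,w_{k+1})}\max(\epsilon,\|u_{n_k}\|),$$
so $\|u_{n_k}\|\le\epsilon$ for all large $k$. The first bound in (10) then gives $\limsup_j\|J_j-J^*\|\le(1+e^4)\epsilon$. The exceptional null set does not depend on $N$ or $J_N$. Letting $\epsilon\to0$ along a sequence proves convergence.

In Case I, $C_j\ge j^c$, so almost surely only finitely many updates are unlucky. By Lemma 1, every state of $X_m$ is updated during the epoch, except with probability $m^{1-c_1b}\le m^{-5}$. New states are updated on arrival. Thus, for all large $k$, we have $a_j\le1$ and $a_n\le\alpha^{\tau_n}$, which proves (10).

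### S3: Removing the maximum over controls

In Cases II and III, $\Lambda_j=\log C_j$ for large $j$. We first check that $\tau_m\asymp\tau_n$.

In Case II this holds because $n/m\to1$. In Case III, regularity and $\mathcal T=\infty$ force $\tau_j\ge(\log j)^{-3}$ for large $j$. So $\tau_j$ is comparable to a product of powers of iterated logarithms, and $\log m\asymp\log n$ gives the claim.

Put
$$p=\log n+\frac{(3d+9)\Lambda_n}{\lambda\tau_n},\qquad \eta=(\log n)^{-3d-7},\qquad L=\frac{e^5\|\Gamma\|}{\epsilon}.$$
Throughout the epoch, $C_j\ge c\log n$ and
$$p\tau_j=O(\tau_j\log j+\log C_j)=o(C_j).$$
For large $k$, it follows that
$$C_j\alpha^{p\tau_j}\le C_n^{-3d-8}\le\eta/2,\qquad C_j(1-\pi)^{C_j-1}e^{Lp\tau_j}\le\eta/2 .$$

For $x\ge0$ we have $\alpha^{\tau_j}x+\tau_j\|\Gamma\|/\epsilon\le e^{L\tau_j}\max(x,e^{-5})$. Raise the recursion for $a_j$ to the power $p$, bound the maximum over controls by the sum, and apply Jensen's inequality:
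$$a_j(z)^p\le\big(\alpha^{p\tau_j}+e^{Lp\tau_j}\mathbf 1_{\rm unlucky}\big)\sum_{v\in U_j(z)}P_j^v(a_{j-1}^p)(z)+e^{Lp\tau_j}e^{-5p}\,\mathbf 1_{\rm unlucky}.$$

Let $\bar P_j$ be the average of $P_j^v$ over uniform $v$. Let $\mu_j(z)$ be the expectation of $a_j(z)^p$ given the whole sequence of states. Given any one of its controls, an update is unlucky with probability at most $(1-\pi)^{C_j-1}$. Therefore
$$\mu_j(z)\le\eta\bar P_j\mu_{j-1}(z)+\eta e^{-5p},\qquad z\in Z_j .$$

Define $\ell_m=1$ on $X_m$, and $\ell_j=\eta\bar P_j\ell_{j-1}$ on $Z_j$. Since $\eta\le1/2$ and $p\ge\log n$, induction gives
$$\mu_j\le\ell_j+n^{-5}\le2 .$$
There are at most $n^2$ pairs $(j,z)$, so $\mathbb P(\max_j\|a_j\|^p>n^4)\le2n^{-2}$. As $n^{4/p}\le e^4$, the first bound in (10) follows.

In S4 and S5 we show that almost surely, for all large $k$,
$$\sum_{y\in X_n}\ell_n(y)\le m^{-4}. \tag{11}$$
This event depends only on the states. On it, $\sum_y\mu_n(y)\le2m^{-4}$. Markov's inequality and the Borel–Cantelli lemma, applied conditionally on the states, then give $\|a_n\|\le m^{-1/p}$ for all large $k$. By the choice of $p$, this is the second bound in (10).

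### S4: The linear recursion in Case II

Let $I_j$ be the indicator of $E_{m+1}\cap\dots\cap E_j$, and put $\Pi_j=\prod_{i=m+1}^j(1-c_2K_i/(2i))$. We claim that
$$\mathbb E[I_j\ell_j(y)\mid\mathcal G_j]\le\Pi_j\qquad(y\in X_j).$$
This holds for $j=m$. If it holds for $j-1$, then (8) and $\eta\le1/2$ give
$$\mathbb E[I_j\ell_j(y)\mid\mathcal G_{j-1}]\le\mathbf 1_{E_j}\,\Pi_{j-1}\big(1-\tfrac12\mathbf 1_{\{y\in Z_j\}}\big).$$
Conditioning on the smaller $\sigma$-field $\mathcal G_j$ and using the definition of $E_j$ completes the induction.

For large $k$ we have $n\le2m$, so
$$\mathbb E\Big[I_n\sum_y\ell_n(y)\Big]\le2m^{1-c_2b/2}\le2m^{-7}.$$
By Lemma 2(ii), $I_n=1$ for all large $k$. Markov's inequality and the Borel–Cantelli lemma give (11).

### S5: The linear recursion in Case III

Let $R=\lfloor b\log m\rfloor$. For $0\le i\le R$, let $t_i$ be the least $t\ge m$ with $\sigma(m,t)\ge i$, and put $t_{R+1}=n$. Then $i\le\sigma(m,t_i)<i+1$ for $i\le R$. Also $\sigma(t_i,t_{i+1})\le2$, so $t_{i+1}=O(t_i)$.

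For $0\le i\le r\le R$, let $Q_{ir}$ count the states of $X_{t_i}$ that are not updated in $(t_i,t_r]$. By Lemma 1 and Markov's inequality,
$$Q_{ir}\le(\log m)^4\,t_i\,e^{-c_1(r-i)}\quad\text{for all }i\le r\le R,$$
except with probability $O((\log m)^{-2})$. Since $K_j=O(\log j)$, the sequence $n_k$ grows at least geometrically. These probabilities are therefore summable over $k$, and we may assume the displayed bounds.

By (R2), (7) and $\tau_j\ge(\log j)^{-3}$, every interior state $y$ satisfies
$$\bar P_j(y\mid z)=O\big((\log n)^{3d+1}/j\big).$$
Let $M_r=\max_{t_r\le j\le t_{r+1}}\sum_y\ell_j(y)$. An update in $(t_i,t_{i+1}]$ thus writes a value that is $O(\eta(\log n)^{3d+1}M_i/t_i)$.

Consider a time in $[t_r,t_{r+1}]$. The number of states that still hold a value written in $(t_i,t_{i+1}]$ is at most $Q_{i+1,r}$ if $i<r$, and at most $t_{r+1}$ if $i=r$. At most $Q_{0r}$ states still hold the initial value $1$. Hence
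$$e^{c_1r}M_r\le m(\log m)^4+O\big(\eta(\log n)^{3d+5}\big)\sum_{i\le r}e^{c_1i}M_i .$$
The coefficient of the sum is $O((\log n)^{-2})$, and the sum has $O(\log n)$ terms. Maximizing over $r$ gives $\max_re^{c_1r}M_r\le2m(\log m)^4$ for large $k$. Since $c_1b\ge6$, we obtain $M_R\le m^{-4}$, which implies (11). ∎

## E Proof of Freezing in Theorems 3–5

### S1: The time needed to reach the initial guess

Set $D_N=0$, and
$$D_n(z)=\tau_n+\inf_{v\in U_n(z)}P_n^vD_{n-1}(z),\qquad z\in Z_n .$$
For the variant with the acceptance test, apply this recursion only at $z=z_n$.

Let $\phi\in C^2(S)$ satisfy $\phi\ge\psi$ on $S$ and $\phi\ge h$ on $\partial S$. The event $\sup_{n>N}\delta_n(\phi)\le\epsilon$ has probability tending to one as $N\to\infty$. On this event,
$$J_n\le\phi+\epsilon+\|\Gamma_\phi\|D_n\quad\text{on }X_n,\qquad n\ge N. \tag{12}$$
Indeed, if (12) holds at $n-1$, then by (4) the expression minimized in (5) is at most
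$$\phi(z)+\tau_n\|\Gamma_\phi\|+\epsilon\kappa+\epsilon(1-\kappa)+\|\Gamma_\phi\|P_n^vD_{n-1}(z).$$
With the acceptance test, old states retain (12) because their values cannot increase.

We can choose $\phi$ so that $\phi\le\psi+\epsilon$ outside a boundary layer of arbitrarily small volume. Since $z_n$ is uniform, it suffices to prove that $D_n(z_n)\to0$ in probability as $N\to\infty$, uniformly in $n>N$.

### S2: Arbitrary rules

Suppose that $\mathbb E[D_{n-1}(y)\mid\mathcal G_{n-1}]\le\bar D$ for all $y\in X_{n-1}$. Using the first control of each update in (8), we get
$$\mathbb E[D_n(y)\mid\mathcal G_{n-1}]\le\bar D+\tau_n\mathbf 1_{\{y\in Z_n\}}.$$
By Lemma 2(i), $\mathbb E[D_n(y)\mid\mathcal G_n]\le\bar D+c_3K_n\tau_n/n$. Induction yields
$$\mathbb ED_n(z_n)\le\tau_N+c_3\sum_{j>N}K_j\tau_j/j,$$
which proves Theorem 3(ii).

With the acceptance test, the event $y\in Z_n$ is replaced by $y=z_n$, which has conditional probability $1/n$. Therefore
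$$\mathbb E[D_n(y)\mid\mathcal G_{n-1}]\le\tau_N+\sum_{j>N}\tau_j/j\qquad(y\in X_n). \tag{13}$$
This proves Theorem 5(i).

### S3: Steerable rules

Assume the hypotheses of Theorem 4, with $\mathcal T<\infty$. By regularity, $K_n\tau_n/\Lambda_n\to0$. Hence $K_n\le n^\beta\log n$ for large $n$.

Since $\beta<1/(d+1)$, we can choose $\beta'$ with $\beta<\beta'<(1-\beta)/d$. Then choose $\gamma\in(0,1)$ with $\rho:=\gamma\beta'-\beta>0$.

Call $t$ a *reset* if $t=N$, or if $t>N$ and $\max(\zeta_{t-1},\operatorname{diam}Z_t)>t^{-\beta'}$. This event is $\mathcal G_{t-1}$-measurable. Modify $D$ by setting $D_t\equiv0$ at every reset. By (7), the probability that this changes $D$ tends to zero as $N\to\infty$.

Put $H_j=\sum_{N<t\le j}K_t\tau_t/(t\Lambda_t)$. We will show that, for some constant $A$ and all large $N$,
$$\mathbb E[D_j(y)\mid\mathcal G_{j-1}]\le AH_{j-1}+2\tau_N\qquad(j>N,\ y\in X_j). \tag{14}$$
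The right side tends to zero as $N\to\infty$, uniformly in $j$, so this will finish the proof.

We use induction on $j$. The claim is immediate if $j$ is a reset. If $y\notin Z_j$, it follows from the previous step by conditioning. So let $j$ not be a reset, and let $y\in Z_j$. All expectations below are conditional on $\mathcal G_{j-1}$.

*Selecting a control.* Take the first $M=\min(C_j,\lceil j^{\rho/4}\rceil)$ controls of $U_j(y)$, and note that $\log M\ge c\Lambda_j$. Let $Y_1,\dots,Y_M\subset X_{j-1}$ be their sets of interior successors.

Examine the iterations $t=j-1,j-2,\dots$ in turn, and eliminate control $i$ when $Z_t$ first meets $Y_i$. Stop at the first time $t^*$ that is a reset or after which no control remains. Let $\mathcal R$ be the event that $t^*$ is a reset, and put
$$W=\sum_{t^*\le t<j,\ t>N}K_t/t .$$

Let $v^*$ be the first control that survives all the iterations in $(t^*,j)$. Its interior successors belong to $X_{t^*}$ and are not updated in that interval. Hence
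$$D_j(y)\le\tau_j+P_j^{v^*}D_{t^*}(y),$$
and the last term vanishes on $\mathcal R$.

Given the controls of iteration $j$, the event $\{t^*=t\}\cap\mathcal R^c$ and the choice of $v^*$ on it are $\mathcal G_{t-1}$-measurable. We may therefore apply (14) at time $t$ on this event, and obtain
$$\mathbb ED_j(y)\le\tau_j+\mathbb E\big[(AH_{t^*-1}+2\tau_N)\mathbf 1_{\mathcal R^c}\big].$$
Since $\tau_t/\Lambda_t$ is nonincreasing, $H_{t^*-1}\mathbf 1_{\mathcal R^c}\le H_{j-1}-W\tau_j/\Lambda_j$. Using also $\tau_N\ge\tau_j$, we get
$$\mathbb ED_j(y)\le AH_{j-1}+2\tau_N+\tau_j\Big(1-\mathbb E\big[AW/\Lambda_j+2\cdot\mathbf 1_{\mathcal R}\big]\Big). \tag{15}$$
It remains to show that the last expectation is at least one.

*Separating the successors.* Put $r=j^{-\gamma\beta'}$. Then $r\ge\zeta_{j-1}$ and $r/\tau_j\le j^{-\rho}$. By (R1) and (R2), two of the sets $Y_i$ come within distance $r$ with probability $O(M^2j^{-d\rho})=o(1)$. For large $N$, they are therefore pairwise more than $r$ apart with probability at least $1/2$. Condition further on controls for which this holds.

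*Counting eliminations.* Let $k_t$ be the number of controls that remain just before iteration $t$ is examined. Their identities, and the event $t\ge t^*$, are $\mathcal G_t$-measurable. Their successors lie in $X_t$. By (R1) and Lemma 2(i), the probability given $\mathcal G_t$ that iteration $t$ eliminates some control is at most $c_3sk_tK_t/t$. Thus
$$V=\sum_{t^*\le t<j,\ t>N}\frac{\mathbf 1\{t\text{ eliminates a control}\}}{k_t}$$
satisfies $\mathbb EV\le c_3s\,\mathbb EW$.

On $\mathcal R^c$ there are two possibilities.

- If $t^*\ge j^\gamma$, every examined set $Z_t$ has diameter at most $r$. Controls are then eliminated one at a time, so $V=1+\frac12+\dots+\frac1M\ge c\Lambda_j$.
- If $t^*<j^\gamma$, then $W\ge\log(j/t^*)\ge(1-\gamma)\Lambda_j$.

Consequently $(1+c_3s)\,\mathbb EW\ge\mathbb E[V+W]\ge c\Lambda_j\,\mathbb P(\mathcal R^c)$.

For a sufficiently large constant $A$, the expectation in (15) is therefore at least $2$ given separated controls. Averaging over the controls, it is at least $1$. This proves (14), and completes the proof of Theorem 4. ∎

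## F Proof of Theorem 5(ii)

We use Krylov's method of randomized stopping [13]. Fix $\epsilon>0$ and $R>\|\Gamma_\psi\|/\epsilon$. Let $\phi\in C^2(S)$ solve
$$\min_v\Gamma_\phi(z,v)=R(\phi-\psi)^+,\qquad \phi=h\ \text{ on }\partial S .$$
This is a Bellman equation with an additional control, a stopping rate in $\{0,R\}$, so Safonov's theorem applies.

A positive maximum of $\phi-\psi$ must be interior. At such a point $\Gamma_\phi\le\Gamma_\psi$, so $R(\phi-\psi)\le\|\Gamma_\psi\|$. Hence $\phi\le\psi+\epsilon$.

Since $\Gamma_\phi\ge0$, Itô's formula gives $\phi-\epsilon\le V_\psi$. Using a minimizing feedback and quitting on $\{\phi\ge\psi\}$ gives $V_\psi\le\phi$. It therefore suffices to compare $J_n$ with $\phi$.

We work on the event that $\delta_n(\phi),\delta_n(\psi)\le\epsilon$ for all $n>N$. Its probability tends to one.

*Lower bound.* Initially $J_N\ge\phi-\epsilon$. By (4) and $\Gamma_\phi\ge0$, every update preserves this inequality.

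*Upper bound.* Put $u_n=(J_n-\phi-\epsilon)^+$ and $\Gamma'=\Gamma_\phi-R(\phi-\psi)^+$. Then $\min_v\Gamma'(z,v)=0$. For $z\in Z_n$, let $v$ minimize $\Gamma'(z,\cdot)$ over $U_n(z)$. By (4), and by (12) applied with $\psi$ in place of $\phi$, we have at $z$
$$J_n-\phi-\epsilon\le\alpha^{\tau_n}P_n^vu_{n-1}+\tau_n\Gamma'(z,v)+\tau_nR(\phi-\psi)^+,$$
$$J_n-\phi-\epsilon\le-(\phi-\psi)+\|\Gamma_\psi\|D_n .$$
Multiply the second inequality by $\tau_nR\,\mathbf 1_{\{\phi>\psi\}}$ and add it to the first. The terms in $\phi-\psi$ cancel, and we obtain
$$u_n(z)\le\alpha^{\tau_n}P_n^vu_{n-1}(z)+\tau_n\big[\Gamma'(z,v)+R\|\Gamma_\psi\|D_n(z)\big]. \tag{16}$$

Define $\tilde u_n$ on the whole probability space by equality in (16), starting from $\tilde u_N=\|\psi-\phi\|$. Then $u_n\le\tilde u_n$ on our event. By (13) and $C_n\to\infty$, the bracket in (16) has conditional mean given $\mathcal G_{n-1}$ at most $(1-\alpha)\omega_N$, where $\omega_N\to0$ is deterministic.

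Let $I_n$ be the indicator of $E_{N+1}\cap\dots\cap E_n$, and put
$$\Pi_n=\|\psi-\phi\|\prod_{j=N+1}^n\big(1-c_2(1-\alpha)K_j\tau_j/j\big).$$
We claim that $\mathbb E[I_n\tilde u_n(y)\mid\mathcal G_n]\le\omega_N+\Pi_n$ for $y\in X_n$. This holds at $n=N$. If it holds at $n-1$, then (8) and $\alpha^{\tau_n}\le1-(1-\alpha)\tau_n$ give
$$\mathbb E[I_n\tilde u_n(y)\mid\mathcal G_{n-1}]\le\mathbf 1_{E_n}\Big(\omega_N+\Pi_{n-1}\big(1-(1-\alpha)\tau_n\mathbf 1_{\{y\in Z_n\}}\big)\Big).$$
Conditioning on $\mathcal G_n$ completes the induction.

Taking $y=z_n$ in the last display gives $\mathbb E[I_n\tilde u_n(z_n)]\le\omega_N+\Pi_{n-1}$. Since $\sum_jK_j\tau_j/j=\infty$, we have $\Pi_n\to0$. By Lemma 2(ii), the probability that $I_n=1$ for all $n>N$ tends to one as $N\to\infty$. Markov's inequality and the lower bound now give
$$\lim_{N\to\infty}\ \limsup_{n\to\infty}\ \mathbb P\big(|J_n(z_n)-V_\psi(z_n)|>3\epsilon\big)=0 .$$
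Since $\epsilon$ was arbitrary, the theorem follows. ∎
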